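# A Scaling Law for Predictability

Claude

*Autonomous unpublished manuscript*

### or

### How much can any number of persistent predictors add?

**Abstract**

The ARMA representation of a series $y_t$ puts a ceiling on the $R^2$ of the predictive model behind it, provided the number of predictors equals the ARMA order. We determine what becomes of this ceiling when the number of predictors is unrestricted. If $r$ predictors have autoregressive roots in a set $E$, and their shocks are not asymptotically collinear, the smallest forecast error variance consistent with the autocorrelations of $y_t$ is $r^{-\omega+o(1)}$, where $\omega$ is the harmonic measure of $E$. For roots in $[a,1)$ we have $\omega=\frac2\pi\arcsin\frac{1-a}{1+a}$, which is $0.016$ at $a=0.95$. For this case we derive a closed-form ceiling in terms of the size of the regression coefficients, valid for every $r$, and an asymptotically exact formula for the best attainable $R^2$. We also locate the exact threshold beyond which a finite sample can no longer reveal any ceiling.

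## 1 Introduction

Suppose that a stationary series $y_t$ is predicted, up to a white noise error, by $r$ autoregressive variables that we do not observe. Robertson and Wright (2012, henceforth RW) showed that the ARMA parameters of $y_t$ bound the predictive $R^2$ from above as well as below. Mitchell, Robertson and Wright (2019) develop this into an explanation of why multivariate models struggle to beat univariate ones.

The upper bound requires $r$ to equal the ARMA order. Yet fitted ARMA models are small, and economies have many state variables. A predictor with root $\lambda$ can cancel from the reduced form and still multiply the floor on $1-R^2$ by $|\lambda|^2$, so the floor vanishes geometrically in $r$. RW present the mismatch of dimensions as a puzzle. In simulations with two predictors they find that a very high $R^2$ needs almost collinear shocks, and they conjecture that tight restrictions survive for any $r$.

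In this paper we establish what does survive. There are three main results.

First, once collinearity of the shocks is bounded, however loosely, geometric decay is replaced by a power law. The best attainable $1-R^2$ is $r^{-\omega+o(1)}$. The exponent is the probability that planar Brownian motion started at zero meets the set of admissible roots before it meets the unit circle. For persistent predictors it is very small.

Second, the number of predictors matters only through $K$, the sum of the absolute standardised coefficients. For roots in $[a,1)$ we give an explicit floor for every $K$, and we find the exact limit of $K^{2\omega}(1-R^2_{\max})$. The limit is a counterpart, for the best multivariate forecast, of the Kolmogorov–Szegő formula for the univariate forecast.

Third, the floor can be estimated from $T$ observations on $y_t$ alone, uniformly in $r$ and without selecting an ARMA order. This is possible when $K$ is of smaller order than $T^{(1-\omega)/(2\omega)}$. When $K$ is of larger order, even $R^2=1$ cannot be rejected.

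Earlier work supplies several ingredients. RW's two extreme models are the extreme minimal realisations of stochastic realisation theory (Lindquist and Picci, 2015); our concern is with non-minimal ones. The difficulty of inference under near cancellation is well known (e.g. Cogley and Startz, 2019). Ran-Milo et al (2024) show that linear systems with real roots need exponentially large coefficients or dimension to imitate a long delay. Harmonic measure is the classical exponent for analytic continuation (see Trefethen, 2020), and Brown and Grabovsky (2024) obtain the same arcsine function when extrapolating completely monotone functions. Our constructions adapt Fekete points (Tsuji, 1959) and the Bernstein–Szegő treatment of weighted Chebyshev problems (see Widom, 1969). To our knowledge the limits to predictability derived here are new.

We illustrate with a white noise series, such as a return, and with Stock and Watson's (2007) model of inflation. The second example shows that RW's conjecture needs correcting: it is not enough that the roots be non-negative.

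Section 2 sets out the framework and Section 3 the population results. Section 4 contains the examples, Section 5 treats finite samples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Predictive Systems and their Reduced Form

### 2.1 The predictive system

Normalise $y_t$ to have zero mean and unit variance, and let

$$y_t=\sum_{i=1}^r\beta_ix_{i,t-1}+u_t, \tag{1}$$

$$x_{it}=\lambda_ix_{i,t-1}+v_{it}. \tag{2}$$

The predictors are stationary and $r$ is any finite number. Roots may be repeated. Complex predictors come in conjugate pairs, so that $y_t$ and $u_t$ are real.

**Assumption A1:** *The vector $(u_t,v_{1t},\dots,v_{rt})$ is serially uncorrelated, with mean zero and constant covariance matrix $\Omega$.*

Thus $R^2=1-\sigma_u^2$. Only second moments are restricted.

**Assumption A2:** *All $\lambda_i$ lie in a set $E$. Either $E=[a,1)$ with $0<a<1$, or $E$ is a compact subset of $\{0<|z|<1\}$ that is symmetric about the real axis and has positive logarithmic capacity.*

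Any set containing an interval or an arc has positive capacity.

### 2.2 The reduced form

Let $\gamma_k$ be the autocorrelations of $y_t$ and $f(z)=\sum_k\gamma_kz^k$ its spectral density on the unit circle. We write $dm$ for normalised arc length, so $\int f\,dm=1$.

**Assumption A3:** *On the circle $f=|\Phi|^2$, where*

$$\Phi(z)=\sigma_\varepsilon\prod_{i=1}^q\frac{1-\theta_iz}{1-\alpha_iz}$$

*has real coefficients and no common factors. Here $q\ge0$, $0<|\theta_i|<1$, and the $\alpha_i$ are distinct points of $E$.*

This is RW's generic ARMA$(q,q)$ reduced form, with white noise as the case $q=0$. We drop their requirement that $r=q$.

### 2.3 Three summary quantities

The first quantity is a property of $y_t$. The function $f$ is rational, and we define the **nugget** as

$$N=f(0)=\sigma_\varepsilon^2\prod_{i=1}^q\frac{\theta_i}{\alpha_i}. \tag{3}$$

The name is borrowed from geostatistics. For $k\geq1$, $\gamma_k$ is a sum of exponentials, and $N$ is the gap between $\gamma_0$ and that sum extrapolated to $k=0$. White noise has $N=1$, and A3 ensures $N\ne0$. Some such condition is needed: an AR(1) has $N=0$, and is predicted perfectly by the AR(1) variable $x_t=y_{t+1}$.

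The second is a property of the system. Its **exposure** is

$$\sum_{i=1}^r k_i,\qquad k_i=|\beta_i|\,\mathrm{sd}(x_{it})/\mathrm{sd}(y_t). \tag{4}$$

Call the system **$\delta$-conditioned** if $\Omega-\delta\,\mathrm{diag}(\Omega)$ is positive semi-definite, so that the correlation matrix of the shocks has no eigenvalue below $\delta$. Appendix A.1 shows that then

$$\sum_i k_i\le\sqrt{r/\delta}. \tag{5}$$

The third is a property of $E$. Its **harmonic measure** $\omega$ is the probability that planar Brownian motion started at $0$ hits $E$ before the unit circle. For $E=[a,1)$, Appendix A.3 gives

$$\omega=\frac2\pi\arcsin\frac{1-a}{1+a}, \tag{6}$$

which is close to $(1-a)/\pi$ when $a$ is near one.

## 3 The Predictive Space with Any Number of Predictors

**Definition 1 (Maximal predictability)** *Fix $E$ and $f$, and consider all systems satisfying A1 and A2 that have spectral density $f$. Let $R^2_{\max}(K)$ be the supremum of $R^2$ over those with exposure at most $K$, whatever their dimension. Let $R^2_{\max}(r,\delta)$ be the supremum over those that are $\delta$-conditioned and have at most $r$ predictors.*

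### 3.1 A bound for every filter

Write $w(\lambda)=\sqrt{1-|\lambda|^2}/|\lambda|$.

**Proposition 1 (Filter bounds)** *Under A1, if no $\lambda_i$ is zero, then for every bounded analytic function $Q$ on the unit disc,*

$$|N|\,|Q(0)|\le\sigma_u\left(\int\sqrt f\,|Q|\,dm+\sum_ik_i\,w(\lambda_i)\,|Q(\lambda_i)|\right). \tag{7}$$

**Proof.** See Appendix A.1. ■

To recover RW's bound, take $Q=B/\Phi$, where

$$B(z)=\prod_j\frac{z-\lambda_j}{1-\bar\lambda_jz}$$

is the Blaschke product on the roots. The sum in (7) vanishes and $\sigma_u\ge|N||B(0)|/\sigma_\varepsilon$. The roots must include the $\alpha_i$, so with $r$ roots in $[a,1)$,

$$1-R^2\ge a^{2(r-q)}\,\sigma_\varepsilon^2\prod_i|\theta_i|^2. \tag{8}$$

At $r=q$ this is RW's result. By Lemma 1 in the Appendix it cannot be improved without further restrictions.

This filter removes every predictor exactly, and pays for each one. With bounded exposure it suffices that $Q$ be of order $1/K$ on $E$. That takes a number of zeros proportional to $\log K$, however many predictors there are.

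### 3.2 The scaling law

**Proposition 2 (The scaling law)** *Under A1 to A3, for every fixed $\delta\in(0,1)$,*

$$1-R^2_{\max}(r,\delta)=r^{-\omega+o(1)}\quad\text{and}\quad 1-R^2_{\max}(K)=K^{-2\omega+o(1)} \tag{9}$$

*as $r\to\infty$ and $K\to\infty$ respectively.*

**Proof.** See Appendix A.2. ■

The exponent depends neither on $\delta$ nor on the ARMA parameters. The geometric decay in (8) is therefore a feature of systems that become singular as they grow. With roots of at least $0.95$, a tenfold increase in $r$ lowers $r^{-\omega}$ by less than four per cent.

### 3.3 Persistent predictors: an explicit bound and an exact limit

For $E=[a,1)$ define, on the circle and on $(a,1)$ respectively,

$$h(z)=\frac{\sqrt a\,|1-z|}{|1-az|},\qquad p(\lambda)=\frac{\sqrt a\,(1-\lambda)}{\pi\lambda\sqrt{(\lambda-a)(1-a\lambda)}}.$$

These are the densities of the point at which the Brownian motion first meets the circle or $E$. Thus $\int h\,dm=1-\omega$ and $\int p\,d\lambda=\omega$.

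**Proposition 3 (The best multivariate forecast)** *Let $E=[a,1)$.*

*a) Under A1 and A2, every system with exposure at most $K$ satisfies*

$$1-R^2\ \ge\ N^2(1-\omega)^2\max\left\{1,\ \frac{2(1-\omega)\,w(a)}{\omega}\,K\right\}^{-2\omega}. \tag{10}$$

*b) Under A1 to A3,*

$$\lim_{K\to\infty}K^{2\omega}\left(1-R^2_{\max}(K)\right)=\frac{N^2}{D^2}, \tag{11}$$

*where*

$$\log D=\int h\log\frac{\sqrt f}{h}\,dm+\int_a^1p\log\frac{2w}{\omega}\,d\lambda. \tag{12}$$

**Proof.** See Appendices A.3 and A.4. ■

Part a) involves neither $r$ nor the ARMA order. Part b) shows that it is sharp up to a constant factor for large $K$.

It is instructive to set (11) beside the Kolmogorov–Szegő formula. With $C_a$ depending only on $a$,

$$\sigma_\varepsilon^2=\exp\int\log f\,dm,\qquad 1-R^2_{\max}(K)\sim C_a\,K^{-2\omega}N^2\exp\left(-\int h\log f\,dm\right).$$

Both limits to forecasting are read from the spectrum of $y_t$. In the second, the weight $h$ discounts the low frequencies, where persistent predictors have most of their variance.

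### 3.4 Imperfect predictors

So far the regression has been correctly specified. A floor remains if we assume nothing about its error.

**Proposition 4 (Misspecified regressions)** *Let $E=[a,1)$ and let $y_t$ satisfy A3. Consider all vectors $\mathbf x_t$ that are jointly stationary with $y_t$ and obey (2), with roots in $E$ and serially uncorrelated $\mathbf v_t$. The infimum of $\mathbb E(y_t-\mathbf b'\mathbf x_{t-1})^2$ over all such vectors, and all $\mathbf b$ with $\sum|b_i|\,\mathrm{sd}(x_{it})\le K$, is of exact order $K^{-2\omega/(1-\omega)}$ as $K\to\infty$.*

**Proof.** See Appendix A.5. ■

For persistent predictors the exponent is barely changed.

### 3.5 Extensions

Suppose that, besides the predictors with roots in $[a,1)$, there are a few with arbitrary non-zero stationary roots $\mu_j$. Multiplying $Q$ by the Blaschke product on the $\mu_j$ shows that (10) holds with the extra factor $\prod|\mu_j|^2$. These predictors need not be counted in $K$.

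Nor is diagonal form essential. Let $\mathbf x_t=A\mathbf x_{t-1}+\mathbf v_t$, where the numerical range of $A$ lies in a compact convex $E$ satisfying A2. The last term in identity (16) below becomes $\boldsymbol\beta'A^{-1}Q(A)\mathbf v_0$. Crouzeix and Palencia (2017) give $\|A^{-1}Q(A)\|\le(1+\sqrt2)\max_E|Q(z)/z|$. If the predictors have unit variances, and their correlation matrix has no eigenvalue below $\delta$, then $|\boldsymbol\beta|^2\,\mathbb E|\mathbf v_0|^2\le r/\delta$. The floor $r^{-\omega-o(1)}$ follows as in Appendix A.2.

## 4 Illustrative Examples

### 4.1 A white noise series

Let $y_t$ be serially uncorrelated, as returns approximately are. Table 1 compares the ceilings from (8) and (10).

**Table 1. Upper bounds on $R^2$ for white noise (rounded up)**

| $a$ | $\omega$ | (8), $r=1$ | (8), $r=100$ | (10), $K=1$ | (10), $K=10$ | (10), $K=100$ |
|---|---|---|---|---|---|---|
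| 0.80 | 0.0709 | 0.360 | 1.000 | 0.435 | 0.592 | 0.706 |
| 0.95 | 0.0163 | 0.098 | 1.000 | 0.142 | 0.205 | 0.262 |
| 0.99 | 0.0032 | 0.020 | 0.867 | 0.035 | 0.049 | 0.063 |

By (5), the last column covers 100 predictors with $\delta=0.01$, or 1,000 predictors with $\delta=0.1$. At $a=0.99$ they explain at most 6.3 per cent of the variance of $y_t$.

### 4.2 Inflation

Stock and Watson (2007) represent the change in inflation as $y_t=\varepsilon_t-\theta\varepsilon_{t-1}$. At their end-of-sample estimate $\theta=0.85$, RW show that a single predictor must be white noise and must have $R^2$ between $0.42$ and $0.58$. They infer from simulation that doing better with more predictors requires a negative root.

This inference is incorrect. For $0<\lambda<1$, the transfer function (in the sense of Appendix A.1)

$$F(z)=\sigma_\varepsilon\,\frac{(1-\theta z)(1-\lambda z)}{z\,(z-\lambda)}$$

defines a system with roots $0$ and $\lambda$ and exactly the same spectrum. It has $\sigma_u=\sigma_\varepsilon\theta\lambda$. Thus $R^2=0.895$ at $\lambda=\frac12$, and $R^2\to1$ as $\lambda\to0$.

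A ceiling returns if the additional predictors are persistent. Allow one white noise predictor with an unrestricted coefficient, and any number of others with roots in $[a,1)$ and exposure at most $K$. Appendix A.7 shows that

$$1-R^2\ge\theta^2\sigma_\varepsilon^2(1-\omega)^2\max\left\{1,\frac{2(1-\omega)K}{\omega\sigma_\varepsilon\sqrt{1-\theta^2}}\right\}^{-2\omega}. \tag{13}$$

For $a=0.95$ and $K=10$ this gives $R^2\le0.69$.

## 5 Implications for Empirical Work

### 5.1 When does a finite sample reveal the ceiling?

The bound (10) depends on the data only through $N$. Fix $a$ and $M>1$. Let $\mathcal C(K)$ consist of all Gaussian systems, of any dimension and scale, with roots in $[a,1)$, exposure at most $K$, and normalised spectral density $f\le M$. For $K=K_T\ge1$ put

$$\Delta_T=K^{\omega}\,T^{-(1-\omega)/2}.$$

**Proposition 5 (The threshold for inference)**

*a) If $\Delta_T\to0$, there is an estimator $\widehat N$, linear in the sample autocorrelations of $y_1,\dots,y_T$, such that $\widehat N-N=O_P(\Delta_T)$ uniformly over $\mathcal C(K)$.*

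*b) If $\Delta_T\to\infty$, let $f$ satisfy A3 with $\max f<M$. Then for large $T$ there are systems in $\mathcal C(K)$ with $R^2=1$ under which the law of $(y_1,\dots,y_T)$ is within $o(1)$, in total variation, of the Gaussian law with spectral density $f$.*

**Proof.** See Appendix A.6. ■

In case a), replace $|N|$ in (10) by $\max\{0,|\widehat N|-C\Delta_T\}$. For a constant $C$ that depends only on $a$, $M$ and the confidence level, this gives an upper confidence limit for $R^2$ that is uniformly valid for large $T$. For fixed $N\neq0$, the ratio of the estimated floor to the population floor (10) tends to one in probability.

In case b), any uniformly valid upper limit must equal one with asymptotic probability at least its nominal coverage.

### 5.2 Low order ARMAs and high order models revisited

The boundary between the two cases is $K\asymp T^{(1-\omega)/(2\omega)}$. The exponent is about $6.6$ for $a=0.8$ and $30$ for $a=0.95$. At fixed $K$ and $a=0.95$, the estimation error is $O_P(T^{-0.49})$. With persistent predictors, therefore, our inability to count them does little to prevent us from bounding what they achieve.

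The restriction on the roots is a prior assumption, and it cannot be dispensed with. As $a\to0$ we have $\omega\to1$, and the threshold exponent falls to zero.

## 6 Conclusions

Univariate properties limit multivariate predictability even when the reduced form hides almost all of the predictors. The strength of the limit is governed by the harmonic measure of the admissible roots. If the predictors move slowly, very large increases in their number or their coefficients buy little accuracy, and the ceiling can be estimated from $y_t$ alone. Our optimality results are asymptotic; the exact value of $R^2_{\max}(K)$ at a given finite $K$ remains open.

## References

Brown, H J and Grabovsky, Y (2024) "On feasibility of extrapolation of completely monotone functions", arXiv:2401.15178.

Cogley, T and Startz, R (2019) "Robust estimation of ARMA models with near root cancellation", *Advances in Econometrics*, 40A.

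Crouzeix, M and Palencia, C (2017) "The numerical range is a $(1+\sqrt2)$-spectral set", *SIAM Journal on Matrix Analysis and Applications*, 38, 649–655.

Garnett, J B (1981) *Bounded Analytic Functions*, Academic Press.

Lindquist, A and Picci, G (2015) *Linear Stochastic Systems*, Springer.

Mitchell, J, Robertson, D and Wright, S (2019) "$R^2$ bounds for predictive models: what univariate properties tell us about multivariate predictability", *Journal of Business and Economic Statistics*, 37, 681–695.

Port, S C and Stone, C J (1978) *Brownian Motion and Classical Potential Theory*, Academic Press.

Ran-Milo, Y, Lumbroso, E, Cohen-Karlik, E, Giryes, R, Globerson, A and Cohen, N (2024) "Provable benefits of complex parameterizations for structured state space models", *NeurIPS*; arXiv:2410.14067.

Robertson, D and Wright, S (2012) "The predictive space, or, if x predicts y, what does y tell us about x?", Birkbeck Working Paper BWPEF 1210.

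Saff, E B and Totik, V (1997) *Logarithmic Potentials with External Fields*, Springer.

Stock, J H and Watson, M W (2007) "Why has U.S. inflation become harder to forecast?", *Journal of Money, Credit and Banking*, 39(s1), 3–33.

Trefethen, L N (2020) "Quantifying the ill-conditioning of analytic continuation", *BIT Numerical Mathematics*, 60, 901–915.

Tsuji, M (1959) *Potential Theory in Modern Function Theory*, Maruzen.

Widom, H (1969) "Extremal polynomials associated with a system of curves in the complex plane", *Advances in Mathematics*, 3, 127–232.

## Appendix: Proofs and Derivations

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### A.1 Proof of Proposition 1

Give the span of the date-0 shocks the inner product $\langle U,U'\rangle=\mathbb E\,U\overline{U'}$. Put $c_i=\beta_iv_{i0}$, so that $\|c_i\|=k_i\sqrt{1-|\lambda_i|^2}$. The **transfer function** of the system is

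$$F(z)=u_0+\sum_i\frac{c_i}{z-\lambda_i}.$$

On the circle $F=\sum_{k\ge0}\psi_kz^{-k}$, where $\psi_0=u_0$ and $\psi_k=\sum_ic_i\lambda_i^{k-1}$ are the responses of $y$ to the date-0 shocks. Hence $\|F\|^2=f$ there.

For $k\ge1$ we have $\gamma_k=\sum_ig_i\lambda_i^{k-1}$, where $g_i=\mathbb E[\beta_ix_{i0}y_0]$ and $|g_i|\le k_i$. Therefore

$$f(z)=1+\sum_ig_i\left(\frac z{1-\lambda_iz}+\frac1{z-\lambda_i}\right),\qquad N=1-\sum_i\frac{g_i}{\lambda_i}. \tag{14}$$

For $Q=\sum_{k\geq0} q_kz^k$, summing over $k$ gives

$$\int fQ\,dm=\sum_{k\ge0}q_k\gamma_k=Q(0)N+\sum_ig_i\frac{Q(\lambda_i)}{\lambda_i}, \tag{15}$$

$$\int FQ\,dm=\sum_{k\ge0}q_k\psi_k=Q(0)F(0)+\sum_ic_i\frac{Q(\lambda_i)}{\lambda_i}. \tag{16}$$

From (1) and (2), $y_0=\sum_i\beta_ix_{i0}/\lambda_i+F(0)$. Multiply by $y_0$ and take expectations. This gives $N=\mathbb E[F(0)y_0]=\langle F(0),u_0\rangle$, so $|N|\le\sigma_u\|F(0)\|$. Bounding $|Q(0)|\,\|F(0)\|$ by means of (16) proves (7). ■

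For a $\delta$-conditioned system,

$$1\ge\sum_{k\ge1}\|\psi_k\|^2\ge\delta\sum_i\frac{\|c_i\|^2}{1-|\lambda_i|^2}=\delta\sum_ik_i^2,$$

and Cauchy–Schwarz gives (5).

Conversely, a real rational function $d_0+\sum_jd_j/(z-\lambda_j)$ defines a system driven by one unit white noise $e_t$, with $u_t=d_0e_t$, $v_{jt}=d_je_t$ and $\beta_j=1$.

**Lemma 1** *Let $B$ be a finite Blaschke product with simple zeros $\lambda_j\in[a,1)$ that include the $\alpha_i$. Then $\Phi/B$ defines a system with spectral density $f$, for which*

$$\sigma_u=\frac{|N|\,|B(0)|}{\sigma_\varepsilon},\qquad k_j=\frac{|\Phi(\lambda_j)|}{|B'(\lambda_j)|\sqrt{1-\lambda_j^2}}. \tag{17}$$

**Proof.** The poles of $\Phi$ cancel against poles of $B$. So $\Phi/B$ has poles only at the $\lambda_j$, with residues $\Phi(\lambda_j)/B'(\lambda_j)$. Also $|B|=1$ on the circle, $\Phi(\infty)=N/\sigma_\varepsilon$ and $|B(\infty)|=1/|B(0)|$. ■

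### A.2 Proof of Proposition 2

Suppose first that $E$ is compact, and let $\rho(z,\zeta)=|z-\zeta|/|1-\bar\zeta z|$. We use three classical facts (Tsuji, 1959; Saff and Totik, 1997; Port and Stone, 1978).

1. A unique probability measure $\mu$ on $E$ minimises $-\iint\log\rho\,d\mu\,d\mu$, and the minimum $V$ lies in $(0,\infty)$.
2. Its potential $U(z)=-\int\log\rho(z,\zeta)\,d\mu(\zeta)$ satisfies $U\le V$ on the disc, and $U(0)=\omega V$.
3. Let $\Pi=\prod_{i<j}\rho(\lambda_i,\lambda_j)$ for $n$ points of $E$, with maximum $\Pi_n$. Then $\log\Pi_n\sim-n^2V/2$. The empirical measures of any configurations with $\log\Pi\sim-n^2V/2$ converge weakly to $\mu$.

**Lemma 2** *For large $n$ there is a Blaschke product $B_n$ with $n$ simple zeros $\lambda_j\in E$, including the $\alpha_i$, such that*

$$|B_n(0)|=e^{-n\omega V+o(n)},\qquad\max_E|B_n|\le e^{-nV+o(n)},\qquad\min_j|B_n'(\lambda_j)|\ge e^{-nV-o(n)}.$$

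**Proof.** Start from a maximiser of $\Pi$ and insert the $\alpha_i$ one at a time. Suppose $\alpha$ is missing. Let $B$ be the Blaschke product on those current points that are not among the $\alpha_i$. The partial fraction expansion of $1/B$ gives

$$\sum_j\frac{B(\alpha)}{B'(\lambda_j)(\alpha-\lambda_j)}=1-\frac{B(\alpha)}{B(\infty)}.$$

The right side tends to one, because $|1/B(\infty)|=|B(0)|\to0$. So some term has modulus at least $1/(2n)$.

Replace that $\lambda_j$ by $\alpha$. The factors of $\Pi$ that pair it with the other zeros of $B$ are multiplied, in total, by this modulus times $|1-\bar\lambda_j\alpha|/(1-|\lambda_j|^2)$. Those that pair it with the $\alpha_i$ already present are multiplied by at least $\prod\rho(\alpha,\alpha_i)$. After at most $q$ steps, $\Pi\ge(c/n)^q\Pi_n$.

Fact 3, the continuity of $\log|z|$ on $E$ and fact 2 now give the first claim. Since no further replacement can raise $\Pi$ above $\Pi_n$,

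$$\prod_{i\ne j}\rho(z,\lambda_i)\le(n/c)^q\prod_{i\ne j}\rho(\lambda_j,\lambda_i)\qquad(z\in E). \tag{18}$$

Multiplying over $j$ gives $|B_n(z)|^{n-1}\le(n/c)^{qn}\Pi^2$, which yields the second claim. The product on the right of (18) equals $(1-|\lambda_j|^2)|B_n'(\lambda_j)|$. Taking logarithms in (18), integrating against $\mu$ and using $U\le V$ gives the third. ■

*The floor.* Use $Q=B_n$ in (7), with $n=\lceil(\log K)/V\rceil$. This gives $1-R^2_{\max}(K)\ge K^{-2\omega-o(1)}$. By (5), $R^2_{\max}(r,\delta)\le R^2_{\max}(\sqrt{r/\delta})$. Both statements in (9) therefore follow once we construct $\delta$-conditioned systems with $\sigma_u^2\le r^{-\omega+o(1)}$.

*Attainment.* We set aside a small part of the spectrum to serve as idiosyncratic noise. With the zeros of $B_n$, let

$$\tilde f(z)=f(z)-\eta_0-\eta\sum_{j=1}^n\frac z{(z-\lambda_j)(1-\bar\lambda_jz)},\qquad\eta=\frac cn,\quad\eta_0=C_0|B_n(0)|^2.$$

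On the circle the summands equal $|z-\lambda_j|^{-2}$. For small $c$, any fixed $C_0$ and large $n$, we have $\frac12\min f\le\tilde f\le\max f$ there.

The function $\tilde f\prod_j|z-\lambda_j|^2$ is a positive trigonometric polynomial of degree at most $n$. By the Fejér–Riesz theorem it equals $|P|^2$, for a polynomial $P$ of degree at most $n$ with no zero in the closed disc. Put

$$\tilde F=\frac P{\prod_j(z-\lambda_j)}=d_0+\sum_j\frac{d_j}{z-\lambda_j}.$$

Then $\tilde FB_n$ is analytic and zero-free in the closed disc, so $\frac12\min f\le|\tilde FB_n|^2\le\max f$ throughout it. Lemma 2 gives $|d_j|\le e^{nV+o(n)}$ for $j\ge1$.

The identity $\tilde F(z)\overline{\tilde F(1/\bar z)}=\tilde f(z)$ holds on the circle, hence everywhere. At $z=0$ it gives $|\tilde F(0)||d_0|=|N-\eta_0|$. So $|d_0|\le C_1|B_n(0)|$ for large $n$, with $C_1$ depending only on $f$. Choose $C_0=C_1^2\delta/(1-\delta)$.

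Now give each root $n'=\lceil\delta\max_{j\geq1}|d_j|^2/((1-\delta)\eta)\rceil$ predictors, all with unit coefficients. Using mutually uncorrelated unit white noises, set

$$u_t=d_0e_t+\sqrt{\eta_0}\,e_{0t},\qquad v_{jk,t}=\frac{d_j}{n'}\,e_t+\sqrt{\frac\eta{n'}}\,e_{jk,t}\quad(k=1,\dots,n').$$

The spectral density is $|\tilde F|^2+\eta_0+\eta\sum_j|z-\lambda_j|^{-2}=f$. Each shock owes at least a fraction $\delta$ of its variance to its own noise, so the system is $\delta$-conditioned.

If some roots are complex, take the noises to be circular complex and replace $y_t$ by $(y_t+\bar y_t)/\sqrt2$. This doubles the number of predictors and preserves $f$, $\sigma_u$ and $\delta$-conditioning.

There are at most $e^{2nV+o(n)}$ predictors, and $\sigma_u^2\le e^{-2n\omega V+o(n)}$. Take $n=\lfloor(1-\epsilon)\log r/(2V)\rfloor$ and let $\epsilon\downarrow0$.

For $E=[a,1)$ the floor is Proposition 3a), proved independently below. Attainment follows by applying the compact case to $[a,b]$, whose hitting probability increases to that of $[a,1)$ as $b\uparrow1$. ■

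### A.3 Proof of Proposition 3a)

Put $s=(1-a)/(1+a)$ and $\varphi=\arccos s$, and change variable by

$$z(\tau)=\frac{\cosh\tau-s}{\cosh\tau+s}.$$

This maps the strip $S=\{|\mathrm{Im}\,\tau|<\pi/2\}$ onto the disc, identifying only $\tau$ and $-\tau$. Bounded even analytic functions on $S$ are thus bounded analytic functions on the disc.

The real line maps onto $[a,1)$, the upper edge onto the circle less the point $1$, and $i\varphi$ to $0$. The upper half $S_+$ of the strip maps conformally onto the disc slit along $[a,1)$. Brownian motion from $i\varphi$ leaves $S_+$ through the real line with probability $1-2\varphi/\pi$. This gives (6), and $\varphi=(1-\omega)\pi/2$.

For $\ell\ge0$ let $X=e^{\ell\pi/2}$ and $Q_\ell=\cos(\ell\tau)/\cosh(\ell\varphi)$. Since $|\cos(\ell\tau)|\le\cosh(\ell\,\mathrm{Im}\,\tau)$,

$$Q_\ell(0)=1,\qquad\sup_{|z|<1}|Q_\ell|\le X^\omega,\qquad\sup_{[a,1)}|Q_\ell|\le2X^{\omega-1}, \tag{19}$$

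where $Q_\ell$ is regarded as a function of $z$. As $\int\sqrt f\,dm\le1$ and $w\le w(a)$ on $E$, (7) gives

$$|N|\le\sigma_uX^\omega\left(1+2w(a)K/X\right).$$

Take $X$ equal to the maximum in (10). The bracket is then at most $1/(1-\omega)$. ■

### A.4 Proof of Proposition 3b)

*Harmonic measure.* The function $\Psi=(e^{2\tau}-e^{2i\varphi})/(e^{2\tau}-e^{-2i\varphi})$ maps the slit disc conformally onto the disc and fixes $z=0$. Differentiation gives

$$J(z):=\left|\frac{z\Psi'(z)}{\Psi(z)}\right|=\frac{\sin\varphi}{|\sinh\tau|}=\frac{\sqrt a\,|1-z|}{\sqrt{|z-a|\,|1-az|}}.$$

The harmonic measure $\nu$ of the slit disc at $0$ therefore has density $J=h$ on the circle. Counting both sides, it has density $J/(\pi\lambda)=p$ on the slit. The function $\log J$ is harmonic, with only logarithmic singularities at the boundary points $a$ and $1$, and $J(0)=1$. Hence

$$\int h\log h\,dm+\int p\log J\,d\lambda=0. \tag{20}$$

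*Weights.* Let $\mathcal G$ be the set of entire functions $G$ with $G(-\bar\tau)=\overline{G(\tau)}$ for which $\mathrm{Re}\,G$ and $G'$ are bounded on $\bar S$.

**Lemma 3** *Let $b_0,b_1$ be real, even, bounded and uniformly continuous on $\mathbb R$, and let $\epsilon>0$. Some $G\in\mathcal G$ satisfies $|\mathrm{Re}\,G(\xi)-b_0(\xi)|\le\epsilon$ and $|\mathrm{Re}\,G(\xi+i\pi/2)-b_1(\xi)|\le\epsilon$ for all real $\xi$. If $b_1=0$, the second difference can be made zero.*

**Proof.** The bounded harmonic extension of these data to $S_+$ is $\mathrm{Re}\,G_0$, for an analytic $G_0$ that is real on the imaginary axis. The derivative $G_0'$ is bounded on closed substrips. Convolve $G_0$ horizontally with a narrow Gaussian density $\phi$. Shifting the contour writes the result as

$$G(\tau)=\int_{\mathbb R}G_0(\xi+i\pi/4)\,\phi(\tau-\xi-i\pi/4)\,d\xi.$$

This is entire. The same formula with $G_0'$ shows that $G'$ is bounded on $\bar S$. Since $\mathrm{Re}\,G$ is bounded on $S_+$, it is then bounded on $\bar S$. On the two edges of $S_+$ it equals $b_0*\phi$ and $b_1*\phi$. ■

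For $G\in\mathcal G$ put $W=e^G$ and

$$Q=W(\tau)e^{-i\ell\tau}+W(-\tau)e^{i\ell\tau}.$$

This is even and bounded on $S$. Regard it as a function of $z$, and read $|W|$ on the circle from the upper edge. As $X=e^{\ell\pi/2}\to\infty$,

$$|Q(0)|\sim|W(i\varphi)|X^{1-\omega},\qquad|Q|=X|W|+O(X^{-1})\ \text{on the circle},\qquad|Q|\le2|W|\ \text{on }E. \tag{21}$$

Also $\log|W(i\varphi)|=\int\log|W|\,d\nu$.

*The floor.* Apply Lemma 3 with $b_0=\min\{-\log w,n\}$ and $b_1=\max\{\log(h/\sqrt f),-n\}$, and take $X=2K/\omega$. The bracket in (7) is at most

$$Xe^\epsilon(1-\omega+e^{-n})+2Ke^\epsilon+o(1)=Xe^\epsilon(1+e^{-n})+o(1).$$

Let $K\to\infty$, then $\epsilon\to0$, then $n\to\infty$. By (21),

$$\liminf K^\omega\sqrt{1-R^2_{\max}(K)}\ge|N|\left(\frac\omega2\right)^\omega\exp\left(\int h\log\frac h{\sqrt f}\,dm-\int p\log w\,d\lambda\right)=\frac{|N|}D.$$

*Attainment.* We place predictors at the zeros of another such $Q$.

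**Lemma 4** *Let $G\in\mathcal G$ have $\mathrm{Re}\,G=0$ on the upper edge, and put*

$$I=\frac1{2\pi}\int_a^1\frac{|\Phi|}{|W|\sqrt{1-\lambda^2}}\,d\lambda.$$

*For all large $X$ there is a $B$ as in Lemma 1 with $|B(0)|\sim|W(i\varphi)|X^{-\omega}$, such that $\Phi/B$ has exposure at most $(I+o(1))X$.*

**Proof.** *Step 1: zeros.* The log modulus of the ratio of the two terms of $Q$ is

$$\mathrm{Re}\,(G(\tau)-G(-\tau))+2\ell\,\mathrm{Im}\,\tau.$$

The first part vanishes on $\mathbb R$, so its absolute value is at most $2\sup_S|G'|\,|\mathrm{Im}\,\tau|$. For large $\ell$ all zeros in $S$ are therefore real.

On $\mathbb R$ we have $Q=2|W|\cos\chi$, where $\chi(\xi)=\ell\xi-\mathrm{Im}\,G(\xi)$ is odd and $\chi'=\ell+O(1)$. The zeros are simple, at points $\pm\xi_j$ with $\xi_j>0$ and spacing $\pi/(\ell+O(1))$. Put $\lambda_j=z(\xi_j)$.

*Step 2: factorisation.* Factor $Q/X$ into its Blaschke, singular and outer parts (Garnett, 1981, Chapter II). The function continues analytically across the circle except at $1$, so a singular factor could be supported only there. Such a factor would force $Q(\lambda)\to0$ as $\lambda\uparrow1$, which Step 1 excludes. By (21) the outer factor has modulus $1+O(X^{-2})$ throughout the disc. The Blaschke part $B_\infty$ thus satisfies, uniformly in $j$,

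$$|B_\infty(0)|\sim|W(i\varphi)|X^{-\omega},\qquad|B_\infty'(\lambda_j)|\sim\frac{2\ell\,|W(\xi_j)|}{X\,z'(\xi_j)}.$$

The expression for $k_j$ in (17) is then $(1+o(1))XH(\xi_j)/(2\ell)$, where

$$H(\xi)=\frac{|\Phi(z(\xi))|\,z'(\xi)}{|W(\xi)|\sqrt{1-z(\xi)^2}}.$$

Since $H$ is continuous and $O(e^{-\xi/2})$, Riemann summation gives $\sum_jk_j\sim\frac X{2\pi}\int_0^\infty H\,d\xi=IX$.

*Step 3: inserting the $\alpha_i$.* Let $\alpha=z(\xi^0)$, $\xi^0\ge0$, be one that is not already a zero. Move the nearest zero $\xi_*$ to $\xi^0$, a distance $O(1/\ell)$. For large $\ell$ different $\alpha_i$ use different zeros, and $|B(0)|$ changes by a factor $1+o(1)$.

Every other $k_j$ is multiplied by $\rho(\lambda_j,\lambda_*)/\rho(\lambda_j,\alpha)$, where

$$\rho(z(\xi),z(\xi'))=\tanh\frac{\xi+\xi'}2\,\tanh\frac{|\xi-\xi'|}2\qquad(\xi,\xi'\ge0).$$

We have $|\xi_j-\xi_*|\le2|\xi_j-\xi^0|$ and $\xi_j+\xi_*\le2(\xi_j+\xi^0)$. By concavity of $\tanh$ the multiplier is at most $4$. It tends to one uniformly on $|\xi_j-\xi^0|\ge\epsilon$, while the remaining $j$ contribute $O(\epsilon X)$. The total change in these terms is therefore $o(X)$.

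At the new zero, $|B_\infty(\alpha)|\ge c|\cos\chi(\xi^0)|/X\ge c\ell|\xi^0-\xi_*|/X$, and $\rho(\alpha,\lambda_*)\le|\xi^0-\xi_*|/2$. So $|B'(\alpha)|\ge c\ell/X$ after the moves, and the new term is $O(X/\ell)$.

*Step 4: truncation.* Discard all zeros beyond a sufficiently large index. This changes $|B(0)|$ by a factor as near one as we please. It raises $|B'|$ at the remaining zeros, and so lowers the exposure. ■

Take $X=(1-\epsilon)K/I$ in Lemma 4, use (17), and let $\epsilon\downarrow0$. Then

$$\limsup K^\omega\sqrt{1-R^2_{\max}(K)}\le|N|\,|W(i\varphi)|\,I^\omega/\sigma_\varepsilon. \tag{22}$$

It remains to choose $W$. Let

$$b=\log\frac{\omega|\Phi|}{2\pi p\sqrt{1-\lambda^2}}=\log\frac{\omega|\Phi|}{2wJ}.$$

Apply Lemma 3 with $b_1=0$ and with $b_0$ equal to $b$ truncated to $[-n,n]$. Let $\epsilon\to0$ and then $n\to\infty$.

The first limit takes $I$ to $\int(p/\omega)e^{b-b_0}\,d\lambda$. The integrand is dominated by the integrable function $(p/\omega)(1+e^b)$, so the second limit takes this to $1$. Likewise $\log|W(i\varphi)|\to\int pb\,d\lambda$.

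Since $\log|\Phi|$ is harmonic on the closed disc,

$$\log\sigma_\varepsilon=\int h\log\sqrt f\,dm+\int p\log|\Phi|\,d\lambda.$$

Hence, by (12) and (20),

$$\int pb\,d\lambda-\log\sigma_\varepsilon=-\int h\log\sqrt f\,dm-\int p\log\frac{2w}\omega\,d\lambda-\int p\log J\,d\lambda=-\log D.$$

The right side of (22) therefore tends to $|N|/D$, which matches the floor. ■

### A.5 Proof of Proposition 4

Let $\hat y_t=\mathbf b'\mathbf x_{t-1}$ have spectral density $\hat f$ and root mean squared error $\sigma$. We may suppose $\sigma\le1$, so that $\mathrm{sd}(\hat y_t)\le2$. The cross-spectrum has modulus at most $(f\hat f)^{1/2}$, whence $\int(f^{1/2}-\hat f^{1/2})^2dm\le\sigma^2$. By Cauchy–Schwarz, $\int|f-\hat f|\,dm\le3\sigma$.

For all $k\ge0$, the $k$th autocovariance of $\hat y_t$ is $\sum_i\lambda_i^k\,\mathbb E[b_ix_{i,t-1}\hat y_t]$. By (19), $|\int\hat fQ_\ell\,dm|\le4KX^{\omega-1}$. Applying (15) to any fixed system with density $f$ gives $\int fQ_\ell\,dm=N+O(X^{\omega-1})$. So for $K\ge1$,

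$$|N|\le3\sigma X^\omega+CKX^{\omega-1}.$$

Choosing $X^{1-\omega}=2CK/|N|$ gives $\sigma\ge cK^{-\omega/(1-\omega)}$.

Conversely, take $B$ from Lemma 4 with $G=0$. Let $B_0$ be the Blaschke product on the $\alpha_i$, let $\kappa=B(0)/B_0(0)=O(X^{-\omega})$, and put

$$F^*=\frac1z\left(\frac\Phi{B_0}-\kappa\frac\Phi B\right). \tag{23}$$

The bracket vanishes at $0$. So $F^*$ has only simple poles in $[a,1)$, and $F^*(\infty)=0$. It is therefore the transfer function of a forecast $\hat y_t=\sum_jx_{j,t-1}$. Its residues are those of the bracket divided by $\lambda_j\ge a$, so

$$\sum_j\mathrm{sd}(x_{jt})=O(1+|\kappa|X)=O(X^{1-\omega}).$$

Let $y_t$ be driven by the same noise, with transfer function $\Phi/(zB_0)$. It has spectral density $f$, and $\mathbb E(y_t-\hat y_t)^2=\kappa^2$. Taking $X^{1-\omega}=cK$ meets the constraint and gives $\kappa=O(K^{-\omega/(1-\omega)})$. ■

### A.6 Proof of Proposition 5

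a) Take $X=K\sqrt T$, so that $X^\omega/\sqrt T=\Delta_T$. Since $\Delta_T\to0$ we have $\ell=O(\log T)$. Let $Q=(1-z)Q_\ell=\sum q_kz^k$, whose coefficients are real, and define

$$\hat\gamma_k=\frac1T\sum_{t=1}^{T-k}y_ty_{t+k},\qquad Z=\sum_{k=0}^{T-1}q_k\hat\gamma_k,\qquad\widehat N=Z/\hat\gamma_0.$$

By scale invariance we may take $\gamma_0=1$. There are three errors in $Z$.

*Approximation.* By (15) and (19), $|\sum_kq_k\gamma_k-N|\le2KX^{\omega-1}/a=2\Delta_T/a$.

*Bias.* We have

$$(1-z)\frac{dQ_\ell}{dz}=-\frac{\ell\sin(\ell\tau)}{\cosh(\ell\varphi)}\cdot\frac{\cosh\tau+s}{\sinh\tau}.$$

This is bounded and analytic on $S$, and has modulus at most $\ell X^\omega$ on its edges. Hence $(\sum k^2q_k^2)^{1/2}\le\sup|Q'|\le(1+\ell)X^\omega$. Since $\sum\gamma_k^2\le M$,

$$\Big|\mathbb EZ-\sum_kq_k\gamma_k\Big|\le\frac1T\sum_kk|q_k\gamma_k|\le\frac{\sqrt M(1+\ell)X^\omega}T=o(\Delta_T).$$

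*Variance.* Write $Z=T^{-1}\mathbf y'A\mathbf y$, where $A$ is the Toeplitz matrix with symbol $\mathrm{Re}\,Q$, so that $\|A\|\le2X^\omega$. The covariance matrix $\Gamma$ of $\mathbf y$ has norm at most $M$. By Gaussianity,

$$\mathrm{var}(Z)=2T^{-2}\,\mathrm{tr}\left[(A\Gamma)^2\right]\le8M^2\Delta_T^2.$$

Finally $\mathrm{var}(\hat\gamma_0)\le2M^2/T$, and $|N|=O(K^\omega)$ by (10). Division by $\hat\gamma_0$ thus adds an error $O_P(K^\omega T^{-1/2})=O_P(\Delta_T)$. All constants depend only on $a$ and $M$.

b) Drive the system (23) by Gaussian noise, with $X^{1-\omega}=cK$. It has $u_t=0$ and hence $R^2=1$. Its spectral density is $f\,|1-\kappa B_0/B|^2=f\,(1+O(\kappa))$, where

$$\sqrt T\,|\kappa|=O\left(\Delta_T^{-1/(1-\omega)}\right)\to0.$$

For small $c$ and large $T$ the system belongs to $\mathcal C(K)$. The eigenvalues of its $T\times T$ covariance matrix, relative to that generated by $f$, are $1+O(\kappa)$. The Kullback–Leibler divergence between the two Gaussian laws is therefore $O(T\kappa^2)\to0$, and Pinsker's inequality completes the proof. ■

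### A.7 Derivation for the inflation example

Give the white noise predictor the index $0$. Since $\gamma_k=\sum_{i\ge1}g_i\lambda_i^{k-1}=0$ for all $k\ge2$, the $g_i$ attached to each non-zero root sum to zero. Hence

$$-\theta\sigma_\varepsilon^2=\gamma_1=g_0=\langle c_0,u_0\rangle,$$

and $\sigma_u\ge|\theta|\sigma_\varepsilon^2/\|c_0\|$. In place of (16) use

$$\int zFQ\,dm=Q(0)c_0+\sum_{i\ge1}c_iQ(\lambda_i),\qquad Q=\frac{Q_\ell}{1-\theta z}.$$

On the circle $\sqrt f\,|Q|=\sigma_\varepsilon|Q_\ell|$, and $\sqrt{1-\lambda^2}/(1-\theta\lambda)\le1/\sqrt{1-\theta^2}$. So (19) gives

$$\|c_0\|\le\sigma_\varepsilon X^\omega\left(1+\frac{2K}{\sigma_\varepsilon\sqrt{1-\theta^2}\,X}\right).$$

Taking $X$ equal to the maximum in (13) makes the bracket at most $1/(1-\omega)$, which proves (13). ■
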